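# CHERNOFF'S DENSITY FROM GREEN'S IDENTITY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Whether a random path attains its maximum in a given short interval depends both on its fine structure there and on its behavior everywhere else. Whether the maximum lies to the left of a given point is an easier question, for it asks only which of two numbers is larger. We use this remark to give a short proof of the main theorem of Chernoff [3].

Let $Z$ be a standard two-sided Wiener process with $Z(0)=0$, and let $\hat z$ maximize $W(z)=Z(z)-z^2$. For the process started from $x$ at time $t$, put

$$u(x,t)=P\{Z(z)>z^2\text{ for some }z>t\mid Z(t)=x\}. \tag{1.1}$$

Chernoff's result (Theorem 1 of section 4 in [3]) is that $u$ solves

$$u_t+\tfrac12u_{xx}=0\ \ (x<t^2),\qquad u=1\ \ (x\ge t^2),\qquad u\to0\ \ (x\to-\infty), \tag{1.2}$$

and that $\hat z$ has the density

$$f^*(z)=\tfrac12\,u_x(z^2,z)\,u_x(z^2,-z), \tag{1.3}$$

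the derivatives being taken from below the parabola. The sign of $u_t$ is misprinted in [3], and we have corrected it as in [6].

In [3] the path is cut at $t$ and $t+h$, the two outer pieces are treated by expanding $u$ at the parabola, and the factor $1/2$ is computed from the joint law of the maximum and the endpoint of the middle piece. The regularity of $u$ up to the parabola is taken for granted. Daniels and Skyrme [4] and Groeneboom [5] expressed the density through Airy functions. Groeneboom, Lalley and Temme [6] shortened that derivation. Their proof uses the Cameron–Martin and Feynman–Kac formulas, a relation between Airy integrals, and a further asymptotic argument to reach the product form. Ouaki [10] treats strictly convex drifts. These later papers also give explicit formulas, which we do not seek.

Our proof rests on comparing the maxima to the left and right of $t$, which gives

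$$P\{\hat z>t\}=\int_{-\infty}^{t^2}u(x,t)\,u_x(x,-t)\,dx. \tag{1.4}$$

The first factor solves the backward heat equation and the second solves the forward one. Hence the $t$-derivative of the integrand is an $x$-derivative, and differentiation of (1.4) leaves only a boundary term. That term is (1.3), and the factor $1/2$ is the one in (1.2). The integrand of the boundary term turns out to be monotone in the distance from the parabola, so monotone convergence justifies the calculation. No expansion, boundary regularity theory or special function is needed.

The ingredients are familiar. For a linear drift on a bounded interval, where everything is explicit, Martin and Kearney [9] differentiate the analogue of (1.4); see also Buffet [2]. The divergence relation is Green's identity for the heat operator and its adjoint. Turning monotonicity in time into a convexity property in space is a common device in optimal stopping. I have not seen them combined to prove (1.3).

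Section 2 recalls why the heat equation holds below the parabola, and sections 3 and 4 contain the new argument. Section 5 has some complements, including the limit law of the fixed-window estimator of the mode, for a continuously differentiable density whose window probability has a unique, nondegenerate maximum.

## 2. The heat equation

Every point below the parabola lies below one of its tangents $\ell(s)=2bs-b^2$. A path started from $x<\ell(t)$ at time $t$ must meet $\ell$ before it can cross the parabola. The time of the first meeting has the classical, possibly defective, density ([7], section 3.5.C)

$$k(x,t;s)=\frac{\ell(t)-x}{\sqrt{2\pi(s-t)^3}}\exp\left\{-\frac{(\ell(s)-x)^2}{2(s-t)}\right\},\qquad s>t,$$

with $k=0$ for $s\le t$. By the strong Markov property,

$$u(x,t)=\int_{-\infty}^\infty k(x,t;s)\,u(\ell(s),s)\,ds,\qquad x<\ell(t). \tag{2.1}$$

The kernel $k$ is obtained by applying $\partial_x-2b$ to the normal density with variance $s-t$, evaluated at $\ell(s)-x$. Thus $k_t+\frac12k_{xx}=0$. On compact subsets of $\{x<\ell(t)\}$ it is smooth in $(x,t)$, and each of its derivatives is uniformly $O((1+|s|)^{-3/2})$. We may therefore differentiate (2.1) under the integral sign. It follows that $u$ is smooth and $u_t+\frac12u_{xx}=0$ for $x<t^2$.

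## 3. The one-sided maxima

Let

$$R_t=\sup_{z\ge t}W(z)-W(t),\qquad L_t=\sup_{z\le t}W(z)-W(t).$$

These are independent, since they depend on the increments of $Z$ on opposite sides of $t$. If $B$ is a standard Wiener process, their distribution functions are, for $y\ge0$,

$$\begin{aligned}
p(y,t)&=P\{R_t\le y\}=P\{B(r)\le y+2tr+r^2\text{ for all }r\ge0\}=1-u(t^2-y,t),\\
q(y,t)&=P\{L_t\le y\}=p(y,-t).
\end{aligned} \tag{3.1}$$

With probability one, $\limsup_{r\downarrow0}B(r)/r=\infty$ and $\lim_{r\to\infty}B(r)/r=0$. Hence $p(0+,t)=0$ and $p(\infty,t)=1$, which are the boundary conditions in (1.2). By section 2, for $y>0$,

$$p_t=-\tfrac12p_{yy}-2tp_y,\qquad q_t=\tfrac12q_{yy}-2tq_y. \tag{3.2}$$

The event in (3.1) grows with $t$. Thus $p_t\ge0$ and $q_t\le0$, and (3.2) gives

$$(e^{4ty}p_y)_y=-2e^{4ty}p_t\le0. \tag{3.3}$$

So $e^{4ty}p_y$ is nonincreasing in $y$. It is also nonnegative and not identically zero. Consequently the limit

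$$\alpha(t)=\lim_{y\downarrow0}p_y(y,t)=\lim_{y\downarrow0}\frac{p(y,t)}{y} \tag{3.4}$$

exists in $(0,\infty]$, the second equality coming from the mean value theorem. This limit is $u_x(t^2,t)$, and the last expression shows that it is nondecreasing in $t$.

Now apply (3.3) at both $t$ and $-t$. The exponentials cancel in the product

$$p_yq_y=[e^{4ty}p_y(y,t)]\,[e^{-4ty}p_y(y,-t)],$$

which is therefore nonincreasing in $y$. It has no positive lower bound, because $p_y+q_y$ is integrable on $(0,\infty)$. Thus

$$p_yq_y\uparrow\alpha(t)\alpha(-t)\quad\text{as }y\downarrow0,\qquad p_yq_y\downarrow0\quad\text{as }y\uparrow\infty. \tag{3.5}$$

## 4. Distribution of $\hat z$

The maximum of $W$ is attained, since $W(z)\to-\infty$ as $|z|\to\infty$. The variables $R_t$ and $L_t$ are independent and have densities, so $P\{R_t=L_t\}=0$. Two distinct maximizers would make $R_t=L_t$ for a rational $t$ between them. Hence $\hat z$ is unique with probability one, and

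$$P\{\hat z\le t\}=P\{R_t\le L_t\}=\int_0^\infty p\,q_y\,dy. \tag{4.1}$$

By (3.2),

$$(pq_y)_t-(pq_t)_y=p_tq_y-p_yq_t=-\tfrac12(p_yq_y)_y.$$

Integrating over the rectangle $0<y_1\le y\le y_2$, $t_1\le t\le t_2$, we obtain

$$\left[\int_{y_1}^{y_2}pq_y\,dy\right]_{t=t_1}^{t=t_2}
=\left[\int_{t_1}^{t_2}pq_t\,dt-\frac12\int_{t_1}^{t_2}p_yq_y\,dt\right]_{y=y_1}^{y=y_2}. \tag{4.2}$$

Let $y_1\downarrow0$ and $y_2\uparrow\infty$. The first integral on the right tends to zero at both ends, since $0\le p\le1$ and $q_t\le0$ give

$$\left|\int_{t_1}^{t_2}pq_t\,dt\right|\le q(y,t_1)-q(y,t_2).$$

The second is finite for each $y>0$, and (3.5) allows us to pass to the limit in it by monotone convergence. In view of (4.1), the result is

$$P\{t_1<\hat z\le t_2\}=\frac12\int_{t_1}^{t_2}\alpha(t)\alpha(-t)\,dt. \tag{4.3}$$

Finally, $\alpha$ is finite everywhere. For it is positive and nondecreasing, so $\alpha(t_1)=\infty$ would make the right side of (4.3) infinite. This establishes

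**THEOREM 1.** *Let $Z$ be a standard two-sided Wiener process. With probability one, $Z(z)-z^2$ has a unique maximizer $\hat z$. The function $u$ of (1.1) satisfies (1.2), its derivative $u_x(t^2,t)$ from below exists and is finite and positive for every $t$, and $\hat z$ has the density*

$$f^*(z)=\tfrac12\,u_x(z^2,z)\,u_x(z^2,-z).$$

## 5. Miscellaneous remarks

Nothing in this section is needed for Theorem 1.

*The density $f^*$ is continuous.* Let $T\ge t$ be the first time at which $W-W(t)$ reaches $y>0$. The strong Markov property and the monotonicity of $p$ give

$$p(y+\epsilon,t)-p(y,t)=E\{p(\epsilon,T);\,T<\infty\}\ge p(\epsilon,t)[1-p(y,t)].$$

Dividing by $\epsilon$, letting $\epsilon\downarrow0$, and recalling (3.3), we find

$$e^{4ty}p_y(y,t)\le\alpha(t)\le\frac{p_y(y,t)}{1-p(y,t)}.$$

Both bounds are continuous in $t$ and tend to $\alpha(t)$ as $y\downarrow0$. Thus $\alpha$ is both lower and upper semicontinuous.

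*The function $u$ is the only bounded continuous solution of (1.2).* It is continuous at the parabola because $0\le p(y,t)\le p(y,t')$ for $t\le t'$. Let $w$ be the difference of two such solutions, with $|w|\le C$. Start $Z$ from $x<t^2$ at time $t$, and let $\tau$ be the time at which it meets the parabola, so that $P\{\tau<\infty\}=u(x,t)$. By Itô's formula and optional stopping,

$$w(x,t)=E\{w(Z(s),s);\,\tau>s\},\qquad s>t. \tag{5.1}$$

This differs from $E\{w(Z(s),s)\}$ by at most $Cu(x,t)$. The laws of $Z(s)$ for two starting points $x,x'$ merge in total variation as $s\to\infty$, whence

$$|w(x,t)-w(x',t)|\le C[u(x,t)+u(x',t)].$$

Letting $x'\to-\infty$ gives $|w|\le Cu$. Then (5.1) yields $|w(x,t)|\le CP\{s<\tau<\infty\}$, which tends to zero as $s\to\infty$.

We close with the statistical application for which (1.3) was derived in [3]. Its proof follows the usual scheme of Kim and Pollard [8], shortened by the standard device of Poisson approximation, and no novelty is claimed for it.

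**THEOREM 2.** *Let $X_1,X_2,\ldots$ be independent with distribution function $F$ and continuously differentiable density $f$. Fix $a>0$. Suppose that $g(x)=F(x+a)-F(x-a)$ has a unique maximizer $\tilde x$ and that $c=f'(\tilde x-a)-f'(\tilde x+a)>0$. Let $\hat x_n$ be any measurable maximizer of the number $N(x)$ of $X_1,\ldots,X_n$ in $[x-a,x+a]$. Then*

$$\hat z_n=\frac{\hat x_n-\tilde x}{r_n},\qquad r_n=\left[\frac{8f(\tilde x+a)}{nc^2}\right]^{1/3},$$

*converges in distribution to the law with density $f^*$.*

PROOF. Since $g'(\tilde x)=0$, the density has the same value $f_0$ at $\tilde x\pm a$. This value is positive, since otherwise both points would minimize $f$ and $c$ would vanish. As $g$ is continuous and vanishes at infinity, the Glivenko–Cantelli theorem shows that $\hat x_n\to\tilde x$. Choose $\delta_n\to0$ so slowly that $\delta_n/r_n\to\infty$ and $P\{|\hat x_n-\tilde x|>\delta_n\}\to0$. With probability tending to one, $\hat z_n$ then maximizes

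$$W_n(z)=\frac{N(\tilde x+r_nz)-N(\tilde x)}{\sigma_n},\qquad |z|\le\delta_n/r_n,$$

where $\sigma_n=\frac12ncr_n^2=(2nf_0r_n)^{1/2}$.

Only the observations within $\delta_n$ of $\tilde x\pm a$ enter $W_n$. Their number is binomial with parameters $n$ and $\pi_n\to0$, and this law is within total variation distance $\pi_n$ of the Poisson law with the same mean [1]. Apart from an event of vanishing probability, we may therefore take these observations to form a Poisson process of intensity $nf$.

For $\delta_n<a$, the two halves of $\sigma_nW_n$ are then independent, and each is a difference of two independent Poisson processes. Uniformly in $|z|\le\delta_n/r_n$,

$$E\,W_n(z)=-z^2[1+o(1)],\qquad \operatorname{Var}W_n(z)=|z|\,[1+o(1)].$$

By Donsker's theorem, $W_n$ converges in distribution to $W$ on every interval $[-K,K]$. We have $W_n(\hat z_n)\ge W_n(0)=0$, so Kolmogorov's inequality on the ranges $2^jK\le|z|\le2^{j+1}K$ gives

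$$\limsup_n P\{|\hat z_n|>K\}\le2\sum_{j\ge0}\frac{2\cdot2^{j+1}K}{[(2^jK)^2/2]^2}<37K^{-3}.$$

Take $K>|t|$. On the event that $\hat z_n\in[-K,t]$ maximizes $W_n$, the supremum of $W_n$ over $[-K,t]$ is at least that over $[t,K]$. Hence

$$\begin{aligned}
\limsup_nP\{\hat z_n\le t\}&\le P\Big\{\sup_{[-K,t]}W\ge\sup_{[t,K]}W\Big\}+37K^{-3}\\
&\le P\{\hat z\le t\}+P\{|\hat z|>K\}+37K^{-3}.
\end{aligned}$$

Letting $K\to\infty$ gives $\limsup P\{\hat z_n\le t\}\le P\{\hat z\le t\}$. In the same way, $\limsup P\{\hat z_n\ge t\}\le P\{\hat z\ge t\}$. Since $\hat z$ has the density $f^*$, the theorem follows.
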